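\documentclass[10pt, a4paper]{article}
\usepackage{amsthm, amssymb, amsmath}
\usepackage[top=2.4cm, bottom=2.4cm, left=2.5cm, right=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\tet}{\theta_{|,\triangle}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\caze}[2]{\medskip\noindent\textbf{Case {#1}:} \textit{#2}}

\begin{document}
\title{Short Proofs for Motif Correlation Clustering\\ and Edge-Triangle Clique Covers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To cluster social networks by small subgraphs as well as by edges, Li, Dau, Puleo and Milenkovic proposed \emph{motif correlation clustering} and \emph{motif covers}. Their main theorem states that a linear program followed by region growing is a $9$-approximation for clustering pairs and triples simultaneously. We give a short proof of this theorem for the same program, rounding rule and parameters. The idea is to group the tuples that differ only in the vertex closest to the pivot, after which one averaging inequality pays for both kinds of clustering error. The proof applies to any mixture of motifs with at most $k$ vertices, and its best parameter choice gives the factor $2k$, which lowers $9$ to $6$. We then give a short proof of the principal covering result of the same paper, the sharp bound on the edge-triangle clique cover number, and correct the list of extremal graphs on seven vertices.
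\end{abstract}

\section{Introduction} \label{sec:intro}

Communities in a network are often easier to recognize from triangles and other small subgraphs, called motifs, than from edges alone. Li, Dau, Puleo and Milenkovic~\cite{LDPM} built two models on this observation. The first extends correlation clustering~\cite{BBC}: every pair and every triple of vertices has a preference for being kept together or broken up, and one seeks the partition that disagrees least with these preferences. The second allows communities to overlap, and asks for few cliques that together contain all edges and triangles.

The main guarantee for the first model~\cite[Theorem~1]{LDPM} is that the region growing procedure of Charikar, Guruswami and Wirth~\cite{CGW} rounds a natural linear program (LP) within a factor of $9$. The original proof organizes kept triples and broken triples in two different ways, and splits each kind into three subcases. The simplest later analysis that we know of is due to Gleich, Veldt and Wirth~\cite{GVW}, who obtain the factor $4(k-1)$ for motifs of size $k$. They use a smaller radius than~\cite{LDPM}, and they group broken tuples by the vertex farthest from the pivot. Averaging over such a group requires a separate counting lemma, in which the group is divided again by the number of vertices inside the cluster. Li, Puleo and Milenkovic~\cite{LPM} prove the factor $k^2$ for mixed motif sizes. For a single size they reach $2k$, using a larger LP with $\Theta(n^{2k-1})$ constraints and an eight-part case analysis. For weights without the probability constraint used here, see Fukunaga~\cite{Fukunaga}.

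Here, we group tuples by \emph{everything except the vertex closest to the pivot}. Only one vertex varies within a group, and it runs through an initial segment of the cluster, so a group behaves like a star of ordinary edges. The counting lemma disappears, kept and broken tuples obey the same inequality, and tuples through the pivot of a grown cluster need no separate treatment. The resulting proof takes less than a page. It yields each of the factors $9$, $4(k-1)$, $k^2$ and $2k$, for mixed sizes and with the smaller LP. Our contributions to it are the grouping and the observation that one tuple with a small LP value bounds the values of its whole group. The round-by-round charging and the averaging over initial segments go back to~\cite{CGW}, while the basic distance estimate and the treatment of singletons follow~\cite{LDPM,GVW}.

For the second model,~\cite[Theorem~2]{LDPM} states that on $n\geq 7$ vertices no graph needs more cliques than the balanced complete tripartite graph. The proof is sketched there, using two nested inductions and six types of edges and triangles. Dau, Milenkovic and Puleo~\cite{DMP} give a full proof of the version in which only triangles must be covered. It relies on two refinements of a bound of Lov\'asz~\cite{Lovasz} and on a case analysis of the minimum degree. We show that a single induction, which deletes a maximum clique, suffices for edges and triangles together. The deletion step is not ours: Chen, He and Xie~\cite[Section~2.2]{CHX} use it as a preliminary reduction for covering $4$-cliques, while quoting~\cite{DMP} for triangles. What we add is that in the edge-triangle problem this step settles every case, including equality.

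Section~\ref{sec:overview} recalls the two classical problems behind these models. Section~\ref{sec:mcc} presents the LP, the rounding procedure and the approximation theorem, and Section~\ref{sec:omcc} presents the covering theorems. Complete proofs, which invoke no result of~\cite{LDPM} or of its successors, are collected in the Appendix.

\section{Correlation Clustering and Clique Covers} \label{sec:overview}

In correlation clustering with probability weights, each pair $e$ of vertices has a weight $w_e\in[0,1]$. A partition pays $w_e$ if it separates the pair and $1-w_e$ if it does not. The usual relaxation replaces the indicator of separation by a distance $x_e\in[0,1]$ that obeys the triangle inequality. Region growing~\cite{CGW} then examines a ball around a pivot vertex. The ball becomes a cluster if its vertices are close to the pivot on average, and otherwise the pivot becomes a singleton.

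In the overlapping setting, the classical problem is to cover the edges of a graph by cliques. Erd\H{o}s, Goodman and P\'osa~\cite{EGP} showed that $\lfloor n^2/4\rfloor$ cliques suffice on $n$ vertices. This is sharp for $T(n,2)$, where the Tur\'an graph $T(n,r)$ is the complete $r$-partite graph on $n$ vertices with parts as equal as possible. The analogous statement for covering $t$-cliques was conjectured in~\cite{DMP}. It is known for $t=3$~\cite{DMP} and $t=4$~\cite{CHX}. For every fixed $t$, it was proved asymptotically in~\cite{BHKNW} and for large $n$ in~\cite{Zhang}.

\section{Motif Correlation Clustering} \label{sec:mcc}

\subsection{Problem Formulation}

Let $V$ be a set of $n$ vertices and let $S\subseteq\{2,\ldots,k\}$ be the set of motif sizes, where $2\leq k\leq n$. A \emph{tuple} is a set $K\subseteq V$ with $|K|\in S$. Each tuple has a weight $w_K\in[0,1]$, and each size $j\in S$ has a relevance factor $\lambda_j\geq 0$. A partition of $V$ \emph{keeps} $K$ if one cluster contains $K$, and \emph{breaks} $K$ otherwise. Mixed Motif Correlation Clustering (MMCC) asks for a partition minimizing
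\[
\sum_K \lambda_{|K|}\cost(K),
\qquad\text{where}\qquad
\cost(K)=
\begin{cases}
w_K & \text{if $K$ is broken},\\
1-w_K & \text{if $K$ is kept}.
\end{cases}
\]

The relaxation has a variable $x_{uv}\in[0,1]$ for each pair and a variable $x_K\in[0,1]$ for each tuple; the two coincide when $K=\{u,v\}$. We set $x_{uu}=0$ and write
\[
c_K=w_Kx_K+(1-w_K)(1-x_K)
\]
for the LP cost of $K$. The program is
\begin{align*}
\min_x\quad & \sum_K\lambda_{|K|}\,c_K\\
\text{s.t.}\quad
& \text{a)}\;\; x_K\geq x_{uv} && \text{(for all tuples $K$ and all $\{u,v\}\subseteq K$)},\\
& \text{b)}\;\; x_K\leq \frac{1}{|K|-1}\sum_{\{u,v\}\subseteq K}x_{uv} && \text{(for all tuples $K$)},\\
& \text{c)}\;\; x_{vy}\leq x_{uv}+x_{uy} && \text{(for all $u,v,y\in V$)}.
\end{align*}
A broken tuple $K$ contains at least $|K|-1$ separated pairs. Hence the indicators of being broken by a given partition form a feasible solution, and the LP optimum is at most the MMCC optimum. The choice $S=\{2,3\}$, $\lambda_2=\lambda_3=1$ gives the program analyzed in~\cite{LDPM}.

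Algorithm~1 is the rounding procedure of~\cite{LDPM}. As printed there, the loop halts once fewer than three vertices remain, which may leave them unassigned. We let it run to the end so that the output is a partition. This does not change the cost of any triple.

\begin{center}
\begin{tabular}{l}
\hline
\textbf{Algorithm 1: Region growing with parameters $\alpha,\beta$}\\
\hline
1: $W\leftarrow V$\\
2: \textbf{while} $W\neq\emptyset$\\
3: \quad pick any pivot $u\in W$ and set $N\leftarrow\{v\in W\setminus\{u\}: x_{uv}\leq\alpha\}$\\
4: \quad \textbf{if} $\sum_{v\in N}x_{uv}>\alpha\beta|N|$ \textbf{then} $C\leftarrow\{u\}$ \textbf{else} $C\leftarrow N\cup\{u\}$\\
5: \quad output the cluster $C$ and set $W\leftarrow W\setminus C$\\
\hline
\end{tabular}
\end{center}

\subsection{The Approximation Guarantee}

\begin{theorem} \label{thm:approx}
Let $0<\alpha\leq 1/k$ and $0<\beta\leq 1/2$. For every feasible solution $x$ and every choice of pivots, Algorithm~1 returns a partition with
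\[
\sum_K\lambda_{|K|}\cost(K)\leq\frac{1}{\alpha\beta}\sum_K\lambda_{|K|}\,c_K .
\]
Applied to an optimal $x$, it is therefore a $1/(\alpha\beta)$-approximation for MMCC. In particular, for $S=\{2,3\}$ and $\alpha=\beta=1/3$ it is a $9$-approximation.
\end{theorem}

The proof is given in Appendix~\ref{app:approx}. The last assertion is~\cite[Theorem~1]{LDPM}. Taking $\alpha=\beta=1/k$ gives the factor $k^2$ of~\cite{LPM}, and taking $\alpha=1/(2(k-1))$, $\beta=1/2$ gives the factor $4(k-1)$ of~\cite{GVW}. The best permitted choice is $\alpha=1/k$, $\beta=1/2$, with factor $2k$. Thus, for pairs and triples, raising $\beta$ from $1/3$ to $1/2$ yields a $6$-approximation.

\section{Overlapping Clustering via Edge-Triangle Clique Covers} \label{sec:omcc}

The \emph{edge-triangle clique cover number} $\tet(G)$ is the least number of cliques of $G$ such that every edge and every triangle of $G$ lies in one of them. The number of triangles in $T(n,3)$ is
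\begin{equation} \label{eq:t}
t(n)=\Big\lfloor\frac n3\Big\rfloor\Big\lfloor\frac{n+1}3\Big\rfloor\Big\lfloor\frac{n+2}3\Big\rfloor=
\begin{cases}
n^3/27, & n\equiv 0\pmod 3,\\
(n^3-3n+2)/27, & n\equiv 1\pmod 3,\\
(n^3-3n-2)/27, & n\equiv 2\pmod 3.
\end{cases}
\end{equation}
This is the bound of~\cite[Theorem~2]{LDPM}, written in expanded form.

\begin{theorem} \label{thm:cover}
Let $G$ have $n$ vertices. If $n\geq 7$, or if $G$ contains a triangle, then $\tet(G)\leq t(n)$.
\end{theorem}

The second alternative spares the induction any inspection of small graphs. It also implies the bound of~\cite{DMP} on covering triangles alone, for every $n$. The proof appears in Appendix~\ref{app:cover}.

\begin{theorem} \label{thm:equality}
Let $G$ have $n\geq 7$ vertices. Then $\tet(G)=t(n)$ if and only if $G\cong T(n,3)$, or $n=7$ and $G\cong K_{3,4}$.
\end{theorem}

This is proved in Appendix~\ref{app:equality}. The statement in~\cite[Theorem~3]{LDPM} omits $K_{3,4}$, which needs one clique for each of its $12=t(7)$ edges.

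\section{Appendix}

\subsection{Proof of the Approximation Guarantee} \label{app:approx}

Put $\gamma=\alpha\beta$. The hypotheses of Theorem~\ref{thm:approx} read
\[
k\alpha\leq 1\quad\text{and}\quad 2\gamma\leq\alpha,
\qquad\text{so that}\qquad
\alpha\leq\tfrac12,\quad k\gamma\leq\tfrac12,\quad \gamma\leq\tfrac14 .
\]
Each tuple is \emph{settled} in exactly one round of the algorithm, the first whose cluster meets it. Fix a round, with its $W,u,N,C$, and fix a size $j\in S$. It suffices to prove
\begin{equation} \label{eq:goal}
\sum_K c_K\geq\gamma\sum_K\cost(K),
\end{equation}
where $K$ runs over the $j$-tuples settled in this round, that is, the $j$-subsets of $W$ that meet $C$.

Write $d(v)=x_{uv}$. If $K=R\cup\{v\}$ with $v\notin R$, and $z=\max_{y\in R}d(y)$, then
\begin{equation} \label{eq:basic}
z-d(v)\;\leq\; x_K\;\leq\;(k-1)z+d(v).
\end{equation}
Indeed, a) and c) give $x_K\geq x_{vy}\geq d(y)-d(v)$ for every $y\in R$. Substituting $x_{yy'}\leq d(y)+d(y')$ into b) gives $x_K\leq\sum_{y\in K}d(y)$, and hence the upper bound.

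\caze{1}{The test in line 4 holds, so $C=\{u\}$ and the mean of $d$ on $N$ exceeds $\gamma$.}

Every settled tuple has the form $K=R\cup\{u\}$ and costs $w_K$. Apply~\eqref{eq:basic} with $v=u$. If $z>\alpha$, then $c_K\geq w_Kx_K\geq\gamma w_K$. In the remaining tuples, if there are any, $R$ runs over all $(j-1)$-subsets of $N$. For these, $x_K\geq z$ and $1-x_K\geq 1-(k-1)z\geq z$, because $kz\leq k\alpha\leq 1$. So $c_K\geq z$, which is at least the mean of $d$ on $R$. By symmetry, the average of these means over all $R$ is the mean of $d$ on $N$. The remaining tuples thus have average LP cost above $\gamma$, while each has $\cost(K)\leq 1$. This proves~\eqref{eq:goal}.

\caze{2}{The test in line 4 fails, so $C=N\cup\{u\}$ and the mean of $d$ on $C$ is at most $\gamma$.}

Order $W$ by nondecreasing $d$, breaking ties arbitrarily. Then $C$ is an initial segment of $W$, so a tuple in $W$ is settled exactly when its first vertex lies in $C$. Write each settled tuple as $K=R\cup\{v\}$, where $v$ is its first vertex, and put the tuples with the same $R$ into one \emph{group}. We prove~\eqref{eq:goal} for each group.

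Within a group, $z$ is fixed and $v$ runs over the vertices of $C$ that precede all of $R$. These form an initial segment of $C$, so the mean $\mu$ of $d(v)$ over the group satisfies
\[
\mu\leq\gamma\qquad\text{and}\qquad\mu\leq z.
\]
Let $s$ be any number such that $x_K\leq s+d(v)$ throughout the group. Together with the lower bound in~\eqref{eq:basic}, this gives $c_K\geq w_Kz+(1-w_K)(1-s)-d(v)$. When we sum over the group, each $d(v)$ may be replaced by $\mu=w_K\mu+(1-w_K)\mu$. Therefore
\begin{equation} \label{eq:group}
\sum_K c_K\;\geq\;(z-\mu)\sum_K w_K+(1-s-\mu)\sum_K(1-w_K).
\end{equation}

\emph{If $z\leq\alpha$, the whole group is kept.} By~\eqref{eq:basic} we may take $s=1-\alpha$, since $(k-1)\alpha\leq 1-\alpha$. The first coefficient in~\eqref{eq:group} is nonnegative and the second is $\alpha-\mu\geq\gamma$, so~\eqref{eq:goal} holds.

\emph{If $z>\alpha$, the whole group is broken.} When $x_K\geq\gamma$ throughout the group,~\eqref{eq:goal} holds term by term. Otherwise, by a), some member $R\cup\{v_0\}$ has all its pairwise distances below $\gamma$. Then $d(y)\leq d(v_0)+\gamma\leq\alpha+\gamma$ for all $y\in R$. In any member $K=R\cup\{v\}$, the $j-1$ pairs containing $v$ thus have distance at most $d(v)+\alpha+\gamma$, and the $\binom{j-1}{2}$ pairs inside $R$ have distance below $\gamma$. Constraint b) gives
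\[
x_K\leq d(v)+\alpha+\gamma+\frac{j-2}{2}\,\gamma
=d(v)+\alpha+\frac{j\gamma}{2}\leq d(v)+\frac34 .
\]
Take $s=3/4$. The second coefficient in~\eqref{eq:group} is $1/4-\mu\geq 0$ and the first is $z-\mu\geq\alpha-\gamma\geq\gamma$. So~\eqref{eq:goal} holds again, and Theorem~\ref{thm:approx} follows. \qed

\subsection{Proof of the Bound on the Edge-Triangle Clique Cover Number} \label{app:cover}

We write $e(H)$ for the number of edges of a graph $H$. The only tool needed is the numerical form of Tur\'an's theorem~\cite{Turan}, whose classical proof we include.

\begin{lemma} \label{lem:turan}
Let $r\geq 1$. If $H$ has $m$ vertices and no clique on more than $r$ vertices, then $e(H)\leq\frac{r-1}{2r}\,m^2$.
\end{lemma}
\begin{proof}
Use induction on $m$, the case $m=0$ being trivial. The bound increases with $r$, so we may assume that $H$ has a clique on exactly $r$ vertices. Every other vertex has at most $r-1$ neighbors in this clique. Hence
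\[
e(H)\leq\binom r2+(r-1)(m-r)+\frac{r-1}{2r}(m-r)^2=\frac{r-1}{2r}\,m^2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
We first treat graphs that contain a triangle, by strong induction on $n$. Let $A$ be a maximum clique of $G$, and put $r=|A|\geq 3$, $H=G-A$ and $m=n-r$. For each clique $X$ of $H$ with at most two vertices, the empty set included, form the clique
\[
Q_X=X\cup\{a\in A: a\text{ is adjacent to every vertex of }X\}.
\]
An edge or triangle $K$ of $G$ lies in $Q_{K\setminus A}$ unless it is a triangle of $H$. If $H$ has any triangles, then by induction at most $t(m)$ cliques cover them. Consequently,
\begin{equation} \label{eq:rec}
\tet(G)\leq t(m)+1+m+e(H).
\end{equation}
Lemma~\ref{lem:turan} applies to $H$ with this $r$. Since $(r-3)(2r-3)\geq 0$, we have $\frac{r-1}{2r}\leq\frac r9$, and so $e(H)\leq rm^2/9$.

If $r=3$, then $e(H)\leq\lfloor m^2/3\rfloor$, while~\eqref{eq:t} gives $t(m+3)-t(m)=1+m+\lfloor m^2/3\rfloor$. If $r\geq 4$, then~\eqref{eq:t} gives
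\begin{align*}
27\big(t(n)-t(m)\big)&\geq n^3-3n-2-m^3=3rm^2+(3r^2-3)m+(r^3-3r-2)\\
&\geq 3rm^2+45m+50>27\big(e(H)+m+1\big).
\end{align*}
In both cases~\eqref{eq:rec} yields $\tet(G)\leq t(n)$, and the inequality is strict when $r\geq 4$.

Finally, let $G$ be triangle-free with $n\geq 7$. Then $\tet(G)=e(G)\leq\lfloor n^2/4\rfloor$ by Lemma~\ref{lem:turan}. For $n=7$ this bound is $12=t(7)$. For $n\geq 8$ we have $4n^3-27n^2\geq 5n^2>12n+8$, so $n^2/4<(n^3-3n-2)/27\leq t(n)$.
\end{proof}

\subsection{Proof of the Characterization of Extremal Graphs} \label{app:equality}

Here we also use the uniqueness part of Tur\'an's theorem~\cite{Turan}: among $n$-vertex graphs with no clique on $r+1$ vertices, $T(n,r)$ is the only one with the maximum number of edges. That number is $\lfloor n^2/4\rfloor$ for $r=2$ and $\lfloor n^2/3\rfloor$ for $r=3$.

\begin{proof}[Proof of Theorem~\ref{thm:equality}]
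No clique of $T(n,3)$ contains two triangles, and no clique of $K_{3,4}$ contains two edges, so both graphs attain the bound.

Conversely, suppose that $\tet(G)=t(n)$, and follow the proof of Theorem~\ref{thm:cover}. If $G$ is triangle-free, then $n=7$ and $e(G)=12$, so $G\cong T(7,2)=K_{3,4}$. Otherwise $r=3$, $e(H)=\lfloor m^2/3\rfloor$, and no member of the cover counted in~\eqref{eq:rec} can be dropped. In particular, $H\cong T(m,3)$ with $m\geq 4$. Every edge of $H$ therefore lies in a triangle of $H$, and is covered by the cliques chosen for those triangles.

Let $v$ be a vertex of $H$ and let $y$ be a neighbor of $v$ in $H$. Since $Q_{\{v,y\}}$ cannot be dropped, it contains some $a\in A$. If $a$ were the only neighbor of $v$ in $A$, then $Q_{\{v\}}=\{v,a\}\subseteq Q_{\{v,y\}}$ could be dropped. So every vertex of $H$ has at least two neighbors in $A$, and
\[
e(G)\geq 3+2m+\lfloor m^2/3\rfloor=\lfloor n^2/3\rfloor .
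\]
As $G$ has no clique on four vertices, $G\cong T(n,3)$.
\end{proof}

\end{document}
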